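# Optimal Mistake–Abstention Trade-offs for Online Anomaly Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

An online thresholding algorithm must decide whether each anomaly score exceeds the unknown $p$th quantile of its distribution, and it may abstain. Sun, Sankararaman and Narayanaswamy (2024) bound the mistakes caused by a shift of size $\Delta$ by $O(\Delta^{-2}\log T)$, assuming that all shifts are detectable and all offline datasets are well separated. We remove both assumptions and find the optimal cost of a shift. Let $q=1-p$. At abstention rate $w$, (1) a separated shift costs $\Theta((q/\Delta)\log(e\Delta/w))$ mistakes, and an arbitrary shift costs $O(q/w)$; (2) with $H$ changes and $A$ abstentions, the minimax number of mistakes is $\Theta(\min\{\sqrt{qHT},\,qHT/A\})$, with an analogous law for gradual drift; and (3) for fixed distributions, we determine the exact coefficient of $\log T$.

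## 1. Introduction and Motivation

A monitoring system turns a stream of scores into alerts by comparing each score with a threshold. When the score distribution moves, the threshold becomes stale, and no labels arrive to reveal this. The system can protect itself by abstaining, but it can afford to do so only rarely.

Sun, Sankararaman and Narayanaswamy (2024), henceforth SSN, formalized this problem. Their main result (Theorem 6) charges one mistake for every round between a change and its detection. This leaves two sources of improvement. Only scores between the old and new quantiles can be mislabeled. Moreover, evidence too weak to justify a restart can still justify an abstention.

### 1.1. Desiderata

We ask for an algorithm with four properties.

1. **No separation assumptions.** Its guarantees cover arbitrary change points and arbitrary offline distributions.
2. **Optimal accuracy.** Its mistakes match a lower bound at the given abstention rate.
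3. **Correct tail dependence.** Its bounds reflect the fact that $q$ is small.
4. **Safe warm starts.** Relevant offline data reduce abstentions, and irrelevant data have bounded cost.

### 1.2. Main result and technical contributions

Our main result, Theorem 4, provides all four. The table suppresses constant factors and additive logarithmic terms in the abstentions.

| | SSN, Theorem 6 | Theorem 4 |
|---|---|---|
| Mistakes per separated shift $\Delta\ge w$ | $\Delta^{-2}\log T$ | $(q/\Delta)\log(e\Delta/w)$ |
| Mistakes per arbitrary shift | not covered | $q/w$ |
| Abstentions on a segment of length $L$ | $\sqrt{L\log T}+\Delta^{-2}\log T$ | $\sqrt{qL\log T}+wL$ |
| Offline datasets | well separated | arbitrary |

The high-probability form of Theorem 4 improves SSN's mistake bound by a factor of order $1/(q\Delta)\ge q^{-2}$. Its main new ingredient is a veto rule in which each mistake adds evidence against the next one.

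Three further results establish optimality. Theorem 1 gives the lower bound. Corollary 3 gives the minimax trade-off without logarithmic gaps, including under gradual drift, which SSN left open. Theorem 5 gives the exact asymptotic constant.

## 2. Notations and Problem Formulation

The symbols $\lesssim$ and $\asymp$ hide universal constants. We take $p\ge1/2$, since the other case follows by reflection. The horizon $T$ is known. As in SSN, all distribution functions are continuous and have unique quantiles at every level in $(0,1)$.

### 2.1. Online data stream

The scores $S_1,\dots,S_T$ are independent, and $S_t$ has distribution function $F_t$. The true label is $+1$ (anomaly) if $F_t(S_t)>p$, and $-1$ (benign) otherwise.

A piecewise stationary stream has change points $1=\tau_0<\dots<\tau_{H+1}=T+1$. Segment $I_k=[\tau_k,\tau_{k+1})$ has length $L_k$, law $F^{(k)}$ and $p$th quantile $Q_k$. Put $e_k(x)=F^{(k)}(x)-p$ and
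$$\operatorname{Shift}(F,G)=\min_x\max\{|F(x)-p|,\,|G(x)-p|\},\qquad \Delta_k=\operatorname{Shift}(F^{(k-1)},F^{(k)}).$$
The minimum is attained between the two quantiles, where the two terms are equal, so this agrees with SSN's Definition 5.1. A shift is always at most $q$.

### 2.2. Offline datasets

There are $K\ge0$ datasets, independent of the stream. Dataset $\mathcal D_j$ consists of $N_j$ i.i.d. scores from an unknown law $F_{(j)}$. It *matches* segment $k$ if its $p$th quantile is $Q_k$.

### 2.3. Performance measures

After seeing $S_t$, the algorithm outputs a label or abstains. We write $\mathsf M$ for the number of wrong labels (FP + FN) and $\mathsf A$ for the number of abstentions.

For $w\in(0,q]$, let $x^\circ=\min\{q,\max\{w,x\}\}$ and define
$$\varphi(x)=\frac q{x^\circ}\log\frac{ex^\circ}{w}.$$
This function is nonincreasing, with $1\le\varphi\le q/w$ and $\varphi(2x)\ge\varphi(x)/2$.

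Both of our algorithms use the evidence that $S_i$ provides for label $\sigma$ at the point $x$,
$$\xi_i^\sigma(x)=\sigma(\mathbf 1\{S_i\le x\}-p).$$
They compare sums of evidence with the boundary
$$b_\kappa(n)=\min_{r\in R}\{rn+c_0\kappa\varphi(r)\},\qquad R=\{w,2w,4w,\dots\}\cap(0,q],\quad c_0=1280.$$

## 3. Lower Bound: Every Shift Has a Price

**Theorem 1.** For each $\Delta\in(0,q/5]$ there are laws $f,g$ with shift $\Delta$ for which the following hold. The algorithm may be randomized, may know $f$ and $g$, and may use offline data of any fixed law.

(i) Let $H\ge1$ and $\sqrt{qH/T}\le w\le\Delta/128$. Consider streams alternating between $f$ and $g$, with at most $H$ changes and all segments of length at least $T/(4H)$. If $\mathbb E\mathsf A\le wT$ on all of them, then on one of them
$$\mathbb E\mathsf M\ge\frac{Hq}{40\Delta}\log\frac{\Delta}{64w}\gtrsim H\varphi(\Delta).$$

(ii) Let $T\ge q/\Delta^2$. If $\mathbb E[\mathsf M+\mathsf A]\le q/(140\Delta)$ on the i.i.d. $f$ stream, then $\mathbb E\mathsf M\ge q/(10\Delta)$ on the i.i.d. $g$ stream.

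**Remark 1.1.** By (i), a vanishing abstention rate is incompatible with a bounded number of mistakes per shift. Part (ii) is the price of trusting an offline dataset that turns out to be wrong.

**Remark 1.2.** Without spacing, the sizes of consecutive shifts do not determine their cost. Appendix B shows that two shifts of size at least $q/5$ can force $\Omega(q/w)$ mistakes. Thus SSN's detectability assumption cannot simply be deleted from their theorem.

## 4. Special Case: Arbitrary Changes and Drift Without Offline Data

We first find the worst-case trade-off. The algorithm tests each label by reading the stream backward.

**Algorithm 1** (parameters $w$ and $\kappa\ge1$). At time $t$:

1. For each $\sigma$, compute $X_n^\sigma=\sum_{i=t-n}^{t-1}(\xi_i^\sigma(S_t)-3w)$ for $n=1,\dots,t-1$.
2. Say that $\sigma$ *passes* if $X_n^\sigma\ge b_\kappa(n)$ occurs, and does so before any occurrence of $X_n^\sigma\le-b_1(n)$.
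3. If exactly one label passes, output it. Otherwise abstain.

Let $H_w$ be the least number of intervals partitioning $\{1,\dots,T\}$ such that $\|F_i-F_t\|_\infty\le w$ within each interval. Clearly $H_w\le H+1$. A greedy partition also gives $H_w\le1+V/w$ whenever $\sum_t\|F_{t+1}-F_t\|_\infty\le V$.

**Theorem 2.** If $w\le q/\log^2(2/q)$, then on every independent stream Algorithm 1 satisfies
$$\mathbb E\mathsf M\lesssim\frac{qH_w}{w}+e^{-\kappa}wT,\qquad \mathbb E\mathsf A\lesssim wT+\frac{\kappa qH_w}{w}.$$

For a class of streams, let $M^*(A)$ be the minimax value of $\mathbb E\mathsf M$ subject to $\mathbb E\mathsf A\le A$ throughout the class.

**Corollary 3.** There is a universal $c>0$ such that the following hold whenever $w_*\le cq/\log^2(2/q)$.

(i) For at most $H\ge1$ changes, with $w_*=\max\{A/T,\sqrt{qH/T}\}$,
$$M^*(A)\asymp\min\{\sqrt{qHT},\ qHT/A\}.$$

(ii) For variation at most $V$, with $w_*=\max\{A/T,(qV/T)^{1/3}\}\le cV$,
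$$M^*(A)\asymp\min\{(qV)^{1/3}T^{2/3},\ qVT^2/A^2\}.$$

**Proof sketch.** Old data influence a test only if it is still running when it reaches the last change. Summing that probability over the rounds after the change gives the expected duration of a sequential test. Averaging the duration over the rank of $S_t$ gives $O(q/w)$ for the wrong label.

## 5. The General Case

We now return to piecewise stationary streams, allow offline data, and adapt to the size of each shift.

### 5.1. Algorithm

Fix $\alpha\in(0,1)$ and let $\lambda=\log(6(T^2+K)/\alpha)$. For a sample $Y$ of size $n$ with empirical distribution function $\widehat F$, define the interval
$$C(Y)=\{x:n\,\mathrm{kl}(\widehat F(x),p)<\lambda\},$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. Let
$$O(v,t)=\bigcap_{v\le i\le j<t}C(S_{i:j}),\qquad O(t,t)=\mathbb R.$$
A point lies *on side* $+1$ of a set if it is above all its points, and on side $-1$ if it is below all its points.

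**Algorithm 2** (parameters $\alpha,w$). Keep the last two restart times $s'\le s$, both initially $1$. At time $t$:

1. **Restart.** Put $v=2s-t$ if $2s-t\ge s'$, and $v=s$ otherwise. If $O(v,t)=\emptyset$, set $(s',s)\leftarrow(s,t)$.
2. **Band.** Let $P_t=O(s,t)\cap\bigcup_jC(\mathcal D_j)$. Let $B_t$ be the closed convex hull of $P_t$ if $P_t\neq\emptyset$, and of $O(s,t)$ otherwise.
3. **Proposal.** If $S_t\in B_t$, abstain and end the round. Otherwise let $\sigma$ be the side of $B_t$ on which $S_t$ lies, and let $x_t$ be the endpoint of $B_t$ on that side.
4. **Veto.** For $n=1,\dots,t-s$, in order:
   - If $S_t$ lies on side $\sigma$ of $C(S_{t-n:t-1})$, output $\sigma$ and end the round.
   - Otherwise, abstain and end the round if
$$\sum_{i=t-n}^{t-1}\bigl(\xi_i^\sigma(S_t)+\xi_i^\sigma(x_t)-2w\bigr)\le-b_1(n).\tag{1}$$
5. If the loop finishes, output $\sigma$.

Step 1 temporarily looks back beyond the last restart. This prevents one late detection from spoiling all later ones.

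### 5.2. Measures of difficulty

Let $\rho(n)>0$ solve $n\rho^2=8\lambda\min\{1/4,q+\rho\}$, with $\rho(0)=\infty$. Let $d(x)=\min\{n\ge0:\rho(n)\le x\}$, so that $d(0)=\infty$ and $d(\infty)=0$. For $n\ge1$ and $0<x<\infty$,
$$\rho(n)\le\min\Bigl\{\sqrt{\tfrac{2\lambda}n},\ \sqrt{\tfrac{8q\lambda}n}+\tfrac{8\lambda}n\Bigr\},\qquad d(x)=\Bigl\lceil\frac{8\lambda\min\{1/4,q+x\}}{x^2}\Bigr\rceil.\tag{2}$$

**Definition 5.1.** Change $k$ is *visible* if $L_{k-1}\ge6d(\Delta_k)$. A visible change is *separated* if $k=1$, or if change $k-1$ is also visible and $L_{k-1}\ge6d(\Delta_{k-1})$. Put $\Delta_k^*=\Delta_k$ for separated changes, $\Delta_k^*=0$ for the others, and $\Delta_0^*=\infty$.

**Definition 5.2.** Let $E_j=\{x:|F_{(j)}(x)-p|<\rho(N_j)\}$.

- $\Gamma_k$ is the infimum of $|e_k|$ over the sets $E_j$ of datasets not matching segment $k$, or $\infty$ if there are none.
- $\omega_k$ is the supremum of $|e_k|$ over the sets $E_j$ of matching datasets, or $1$ if there are none.
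- $\mathcal U$ is the set of segments with no matching dataset, except that $\mathcal U=\emptyset$ when $K=0$.

These definitions impose no assumptions, and the algorithm does not know these quantities.

### 5.3. Mistake and abstention bounds

**Theorem 4 (main result).** For any piecewise stationary stream and any offline datasets, put
$$\Lambda=\sum_{k=0}^H\left[\min\Bigl\{\sqrt{q\lambda L_k},\ \frac{q\lambda}{\Delta_k^*}+\frac{q\lambda}{\Gamma_k}+\omega_kL_k\Bigr\}+\lambda\log\frac2q\right].$$

(a) For every $w\in(0,q]$, Algorithm 2 satisfies
$$\mathbb E\mathsf M\lesssim\alpha T+\sum_{k=1}^H\varphi(\Delta_k^*)+\sum_{k\in\mathcal U}\varphi(\Gamma_k),\qquad \mathbb E[\mathsf M+\mathsf A]\lesssim(\alpha+w)T+\Lambda.$$

(b) If $w=q\alpha/T$, then with probability at least $1-4\alpha$,
$$\mathsf M\lesssim\sum_{k=1}^H\frac{q\lambda}{\Delta_k^*}+\sum_{k\in\mathcal U}\frac{q\lambda}{\min\{\Gamma_k,q\}},\qquad \mathsf M+\mathsf A\lesssim\Lambda.$$

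**Comparison with SSN.** Under their Assumptions 5.1 and 6.1, at the same failure probability, every change is separated. Also, $\Gamma_k$ is at least the smallest positive shift between segment $k$ and a dataset (Appendix D.5). Part (b) therefore replaces each of their inverse-square terms $\lambda/\Delta^2$ by $q\lambda/\Delta$. It retains their guarantee of zero mistakes on a stationary stream with matching or absent offline data.

**Gain from offline data.** If the matching datasets have law $F^{(k)}$ and size at least $N$, then $\omega_k\le\rho(N)$. The length-dependent part of $\Lambda$ is then $O(\sqrt\lambda(\sqrt{N+L_k}-\sqrt N))$. SSN's main text states this gain under equality of quantiles alone. No algorithm achieves it in that generality (Appendix B), which is why $\omega_k$ appears.

**Optimality.** Take $\alpha=1/T$, $K=0$, $H\ge1$ and $w\ge\sqrt{q\lambda H/T}+H\lambda\log(2/q)/T$. Then $\mathbb E\mathsf A\lesssim wT$. By (2), all changes in the streams of Theorem 1(i) are separated, so $\mathbb E\mathsf M\lesssim H\varphi(\Delta)$ on them. This matches the lower bound up to constants in both measures, simultaneously for all $\Delta$ in its range.

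**Proof sketch.** Suppose that the band lies below the true quantile. Every false positive falls between the band and the quantile, and so lowers the sum in (1). The count of true anomalies is binomial whatever the score distribution is. Hence the number of false positives is controlled by the maximum of a random walk with negative drift. The term $\xi_i^\sigma(S_t)$ keeps vetoes rare on scores whose labels are clear.

### 5.4. The exact constant

Fix $p$, $\gamma\in(0,1/2)$, and laws $F^{(0)},\dots,F^{(H)}$ with all $\Delta_k>0$. Take $K=0$. Consider streams that use these laws in order, with all $L_k\ge\lfloor T/(3H+3)\rfloor$.

**Theorem 5.** For this class,
$$\lim_{T\to\infty}\frac{M^*(T^{1-\gamma})}{\log T}=\gamma\sum_{k=1}^H\frac{|F^{(k)}(Q_{k-1})-p|}{\mathrm{KL}(F^{(k)}\,\|\,F^{(k-1)})},$$
where a term with infinite divergence is zero. The limit is attained by an algorithm that knows only $p$, $T$ and $\gamma$.

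## 6. Related Work

**Thresholding and tracking.** The model, and the screening of datasets by intersecting confidence intervals, are due to SSN. Liang, Ren and Chen (2026) obtain minimax rates, up to logarithms, for conformal calibration under changes and drift. Their regret equals the expected mistakes of a threshold rule, so it corresponds to the endpoint $A=0$ of Corollary 3. Our contribution there is the dependence on $A$. Gafni, Iyengar and Zeevi (2026) remove detectability assumptions for mean tracking under squared loss, without abstention. Partitioning into nearly stationary intervals follows Huang and Wang (2025).

**Sequential methods.** Howard and Ramdas (2022) develop quantile confidence sequences, and Shekhar and Ramdas (2023) detect changes through empty intersections. Algorithm 1 is a backward three-decision test in the spirit of Sobel and Wald (1949), with scale-dependent boundaries as in Dümbgen and Spokoiny (2001). Theorem 5 adapts the change-of-measure argument of Lai (1998) and the binning idea of Lau, Tay and Veeravalli (2019); see also Bhattacharyya and Ramdas (2026). Detection delays governed by KL divergence are classical. Theorem 5 determines the corresponding cost in mistakes under an abstention budget.

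**Learning with abstention.** Blanchard et al. (2026) prove tight mistake–abstention trade-offs under adversarial injections. Their learner receives label feedback about a fixed target. Ours receives no labels and faces a moving target.

## 7. Discussion

Abstention and accuracy trade off at a precise rate: beyond the threshold $\sqrt{qHT}$, and within the range of Corollary 3, the optimal product of mistakes and abstentions is of order $qHT$.

Some limitations remain. We require independent scores and a known horizon. The tuning in Corollary 3 uses $H$ or $V$, although Algorithm 2 uses neither. We do not claim that the logarithms in $\Lambda$ or in the offline mistake term are optimal. Numerical constants are not optimized, and we report no experiments.

# Supplementary Materials

## A. Random Walk Estimates

The variables $U_i=F_i(S_i)$ are i.i.d. uniform. Extend this sequence independently beyond $T$. For a label $\sigma$, put
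$$z_i(a)=\sigma(\mathbf 1\{U_i\le p+\sigma a\}-p).$$
Almost surely, $\xi_i^\sigma(x)=z_i(\sigma(F_i(x)-p))$ for all $x$. We use the following facts.

- $z_i(a)$ is nondecreasing in $a$ and has variance at most $q+|a|$.
- Its mean is $a$ whenever $p+\sigma a\in[0,1]$.
- $z_i\le q$ if $\sigma=+1$, and $z_i\ge-q$ if $\sigma=-1$.
- The margin $\delta_t=|U_t-p|$ has density at most $2$, and is at most $q$ for anomalies.

**Lemma 1.** Let $X_i$ be i.i.d. and centered, with variance at most $v$. Let $\epsilon>0$ and $\theta=\epsilon/(2v)$, and suppose $\theta X_i\le1$. Then, for $h,n_0\ge0$,
$$\mathbb P\Bigl(\exists n\ge n_0:\sum_{i\le n}X_i\ge\epsilon n+h\Bigr)\le e^{-\theta(h+\epsilon n_0/2)}.$$

*Proof.* Since $e^y\le1+y+y^2$ for $y\le1$, the process $\exp(\theta\sum_{i\le n}X_i-\theta\epsilon n/2)$ is a supermartingale. Apply Ville's inequality. ∎

Call i.i.d. variables $\zeta_i$ with mean $\mu\in[0,2]$ *admissible* if $|\zeta_i-\mu|\le2$, their variance is at most $16(q+\mu)$, and either $\mu\le4q$ or $\zeta_i\ge-4q$ almost surely.

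**Lemma 2.** For admissible variables and $\kappa\ge1$:

(a) $\mathbb P(\exists n:\sum_{i\le n}\zeta_i\le-b_\kappa(n))\le e^{-\kappa}w^2/(w+\mu)^2$.

(b) If $\mu\ge2w$, then $\nu_\kappa=\min\{n:\sum_{i\le n}\zeta_i\ge b_\kappa(n)\}$ satisfies $\mathbb E\nu_\kappa\lesssim\kappa\varphi(\mu)/\mu$.

*Proof.* (a) Fix $r\in R$ and put $h=c_0\kappa\varphi(r)$. Apply Lemma 1 to $\mu-\zeta_i$, with $\epsilon=\mu+r$ and $\theta=(\mu+r)/(32(q+\mu))\le1/32$.

If $\zeta_i\ge-4q$, crossing $-rn-h$ requires $n\ge h/(4q)$, which we take as $n_0$. Otherwise $\mu\le4q$, and we take $n_0=0$. In both cases the exponent is at least
$$\theta h\,\frac{q+\mu}{8q}=5\kappa y,\qquad y=\Bigl(1+\frac\mu r\Bigr)\log\frac{er}w.$$
Now $y\ge\log(er/w)\ge1$ and $y\ge\log(er/w)+\mu/r\ge\log((w+\mu)/w)$. Since $5\kappa y\ge\kappa+4y$, the crossing probability is at most
$$e^{-\kappa}\Bigl(\frac w{er}\Bigr)^2\Bigl(\frac w{w+\mu}\Bigr)^2.$$
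Sum over $r\in R$.

(b) Take the largest $r\in R$ with $r\le\mu/2$. Then $\varphi(r)\le4\varphi(\mu)$. The walk with increments $\zeta_i-r$ has drift at least $\mu/2$ and increments at most $4$. By Wald's identity, it reaches $c_0\kappa\varphi(r)$ in expected time at most $2(c_0\kappa\varphi(r)+4)/\mu$. This time is at least $\nu_\kappa$. ∎

## B. Proof of Theorem 1

Let $f$ be uniform on $[0,1]$. Put $\epsilon=2\Delta/(q-\Delta)$, so that $2\Delta\le\epsilon q\le5\Delta/2$. Let $g$ have density $1-\epsilon$ on $(p-q,p]$, density $1+\epsilon$ on $(p,1]$, and density $1$ on $[0,p-q]$. At $p+\Delta$ the two distribution functions equal $p+\Delta$ and $p-\Delta$, so the shift is $\Delta$.

The labels disagree on $J=(p,\,p+\epsilon q/(1+\epsilon)]$. We have
$$f(J)\ge\Delta,\qquad g(J)=\epsilon q,\qquad \chi:=\chi^2(g\|f)=2q\epsilon^2.$$

Suppose that $S_t$ and the preceding $a$ scores come from $f$. Let $\beta_t$ be the probability of not declaring an anomaly, given $S_t\in J$. Now replace the law of these $a+1$ scores by $g$. Both laws are uniform conditionally on $J$, so the conditional likelihood ratio has second moment $(1+\chi)^a$. Cauchy–Schwarz gives, under the new law,
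$$\mathbb P(\text{mistake at }t)\ge\epsilon q\bigl(1-\sqrt{\beta_te^{a\chi}}\bigr).\tag{3}$$

**Part (i).** The claimed bound is at most $qH/w\le wT$. We may therefore assume that $\mathbb E[\mathsf M+\mathsf A]\le2wT$ throughout the class.

Put $m=\lceil H/2\rceil$ and $L=\lfloor T/(3m)\rfloor$. The hypotheses give $T/H\ge q/w^2\ge640^2$, so $L\ge T/(4m)$. Divide time into $m$ blocks of length $3L$, adding the remainder to the last block. Independently, each block uses $f$ throughout with probability $1/2$. Otherwise it switches from $f$ to $g$ at a uniform position in $\{L+1,\dots,2L\}$. Every resulting stream is in the class.

Define $\beta_t$ conditionally on the block of $t$ not switching, averaging over the earlier blocks. Then $\frac12f(J)\sum_t\beta_t\le2wT$. Set
$$n=1+\Bigl\lfloor\chi^{-1}\log\frac\Delta{64w}\Bigr\rfloor\le1+\frac{q}{512\Delta w}\le L.$$
Average $\beta_{i+a}$ over the $mL$ possible switch times $i$ and over $0\le a<n$. Each $t$ occurs at most $n$ times, so the average is at most $4wT/(\Delta mL)\le16w/\Delta$.

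By Jensen's inequality, the square root in (3) has average at most $1/2$. Each switch time has probability $1/(2L)$. Hence the expected mistakes under the mixture are at least
$$\frac{mn\epsilon q}4\ge\frac m{8\epsilon}\log\frac\Delta{64w}\ge\frac{Hq}{40\Delta}\log\frac\Delta{64w}.$$

**Part (ii).** Take $n=\lceil1/\chi\rceil\le T$. The average of $\beta_1,\dots,\beta_n$ is at most $q\chi/(140\Delta^2)<1/(4e)$. By (3), the expected mistakes are at least $n\epsilon q/2\ge q/(10\Delta)$. ∎

**Proof of Remark 1.2.** Use the construction with $m=1$ and $\Delta=128w$, for an algorithm with $\mathbb E[\mathsf M+\mathsf A]\le2wT$ on the i.i.d. $f$ stream. Draw the single score before the switch from $f'$, defined like $g$ but with $\epsilon=-1/2$. Evaluating at $p-q/5$ shows that $f'$ has shift at least $q/5$ from both $f$ and $g$. The second moment in (3) grows by a factor of at most $5/4$, so the bound remains $\Omega(q/w)$.

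**Equality of quantiles does not ensure a warm start.** Take $\Delta=\sqrt{q/T}$ with $qT$ large. Pair each of $f,g$ with a Gaussian dataset having its $p$th quantile. For any dataset size, a large enough common variance makes the two datasets' laws $1/T$-close in total variation. Exchanging them changes expected counts by at most $1$. Part (ii) then gives $\mathbb E[\mathsf M+\mathsf A]\gtrsim\sqrt{qT}$ on one of these two matching instances.

## C. Proofs from Section 4

### C.1. Proof of Theorem 2

Since $\varphi(q)\le2\sqrt{q/w}$, the assumption on $w$ gives
$$\int_w^2\frac{\varphi(\mu)}\mu\,d\mu\le\frac{2q}w+\varphi(q)\log\frac2q\le\frac{4q}w.\tag{4}$$
Fix a partition attaining $H_w$. Consider a round $t$ with $a$ earlier rounds in its interval. Condition on $U_t$ and write $\delta=\delta_t$.

*The wrong label.* The first $a$ increments of $-X_n^\sigma$ dominate $\zeta_i=3w-z_i(w-\delta)$. These variables have mean $\mu=\delta+2w$ and variance at most $q+\mu$. They are admissible, because $\zeta_i\ge-q$ if $\sigma=+1$ and $\mu\le3q$ if $\sigma=-1$.

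If the label passes within $a$ steps, the event of Lemma 2(a) occurs. If it passes later, then $\nu_1>a$. Thus its conditional probability of passing is at most
$$e^{-\kappa}w^2/(w+\mu)^2+\mathbb P(\nu_1>a).$$
The law of $\nu_1$ depends only on $U_t$, and $\sum_{a\ge0}\mathbb P(\nu_1>a)=\mathbb E\nu_1$. Integrate over $U_t$ and sum over rounds. Lemma 2(b) and (4) bound the expected number of wrong passes by $O(e^{-\kappa}wT+qH_w/w)$.

*The right label.* The event $\delta<6w$ has probability at most $12w$. Otherwise the first $a$ increments of $X_n^\sigma$ dominate $\zeta_i=z_i(\delta-w)-3w$, with mean $\mu=\delta-4w\ge\max\{2w,\delta/3\}$. These variables are admissible, because $\mu\le q$ if $\sigma=+1$ and $\zeta_i\ge-4q$ if $\sigma=-1$.

The label fails to pass with conditional probability at most $w^2/(w+\mu)^2+\mathbb P(\nu_\kappa>a)$. The same summation gives $O(wT+\kappa qH_w/w)$ expected failures.

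A mistake requires a wrong pass. An abstention requires a wrong pass or a failure of the right label. ∎

### C.2. Proof of Corollary 3

Let $w_0$ be the second entry in the maximum defining $w_*$. Put $H'=H$ in case (i) and $H'=V/w$ in case (ii), so that $H_w\le2H'$ for $w\le w_*$. Let $C_1$ be a large universal constant.

If $A\ge C_1w_0T$, take $w=A/(C_1T)$ and $\kappa=w^2T/(qH')\ge1$. Theorem 2 gives $\mathbb E\mathsf A\le A$. Since $e^{-\kappa}\le1/\kappa$, it also gives $\mathbb E\mathsf M\lesssim qH'/w$. Otherwise take $w=w_0$ and $\kappa=1$, and replace every abstention by the benign label. The same mistake bound holds. In both cases $w\asymp w_*$.

For the lower bound, apply Theorem 1(i) with $w=w_*$ and $\Delta=128w_*$. In case (ii), use $H=\lfloor V/(3\Delta)\rfloor\asymp V/w_*$. Each change contributes variation $\epsilon q\le3\Delta$, and $qH/T\le w_*^2$, as required. ∎

## D. Proof of Theorem 4

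### D.1. The good event

**Lemma 3.** There is an event $\mathcal E$ of probability at least $1-\alpha$ on which the following holds. If $Y$ is a dataset or a window inside one segment, with size $n$, law $F$ and $p$th quantile $Q$, then
$$Q\in C(Y)\subseteq\{x:|F(x)-p|<\rho(n)\}.$$

*Proof.* Let $\widehat G$ be the empirical distribution function of the transformed sample $F(Y)$, and write $\rho=\rho(n)$. Require $n\,\mathrm{kl}(\widehat G(u),u)<\lambda$ at each $u\in\{p,p-\rho,p+\rho\}\cap[0,1]$. By Chernoff's bound, each requirement fails with probability at most $2e^{-\lambda}$. There are at most $3(T^2+K)$ requirements.

The one at $p$ gives $Q\in C(Y)$. For $a,b\in[p-\rho,p+\rho]\cap[0,1]$, Taylor's theorem gives
$$\mathrm{kl}(a,b)\ge\frac{(a-b)^2}{2\min\{1/4,q+\rho\}}.$$
The right side equals $\lambda/n$ when $|a-b|=\rho/2$. So $F(x)\ge p+\rho$ implies $\widehat F(x)\ge\widehat G(p+\rho)>p+\rho/2$, and hence $x\notin C(Y)$. The other side is symmetric. ∎

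### D.2. Restarts

Let $s_t$ be the value of $s$ after step 1. Call $t\in I_k$ *stale* if $s_t<\tau_k$, and *fresh* otherwise. An *epoch* is a maximal run of rounds with the same $s_t$.

**Lemma 4.** On $\mathcal E$:

(a) Segment $0$ contains no restart, and every other segment contains at most two.

(b) If change $k$ is visible and $d=d(\Delta_k)$, then $I_k$ has at most $d$ stale rounds and no restart after $\tau_k+3d$.

(c) If change $k$ is separated, then in every stale round of $I_k$,
$$B_t\subseteq\{|e_{k-1}|\le\rho(\lceil L_{k-1}/2\rceil)\}\cap\{|e_k|\ge\Delta_k\}.$$

*Proof.* (a) A restart in $I_k$ requires $v<\tau_k$, since otherwise $Q_k\in O(v,t)$. This is impossible for $k=0$. After two restarts in $I_k$, we have $v\ge s'\ge\tau_k$.

If there are two restarts $t_1<t_2$ in $I_k$, the second requires $2t_1-t_2<\tau_k$. Thus $t_1$ lies in the first half of the segment. Consequently, on entering any segment $k\ge1$,
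$$s'\le\tau_k-L_{k-1}/2.\tag{5}$$

(b) The windows $[\tau_k-d,\tau_k)$ and $[\tau_k,\tau_k+d)$ have disjoint confidence intervals, by Lemma 3 and the definition of the shift. Here we may assume $L_k>d$, since otherwise there is nothing to prove.

Suppose that no restart has occurred in $I_k$ before $t=\tau_k+d$. If $s\le\tau_k-d$, then $v\le\tau_k-d$. Otherwise $2s-t\in(\tau_k-3d,\tau_k-d)$, and (5) shows that $v=2s-t$. In either case step 1 examines both windows and restarts. So the first restart satisfies $t_1\le\tau_k+d$.

Put $t^*=2t_1-\tau_k+d$. Then $t^*>t_1$ and $t^*\in[\tau_k+d,\tau_k+3d]$. Suppose that a second restart occurs in $I_k$ at $t_2>t^*$. This requires $2t_1-t_2\ge s'$, and therefore $2t_1-t^*\ge s'$. At time $t^*$, step 1 then used $v=\tau_k-d$ and would already have restarted, a contradiction.

(c) By (b) applied to change $k-1$, or by (a) if $k=1$, the inherited epoch contains the last $\lceil L_{k-1}/2\rceil\ge d(\Delta_k)$ scores of $I_{k-1}$. The band lies in the closure of their confidence interval. Apply Lemma 3 and the definition of the shift. ∎

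### D.3. Counting mistakes

Within an epoch, $O(s,t)$ and $P_t$ decrease. So the bands are nested while $P_t\ne\emptyset$, and nested again afterward. On $\mathcal E$, all mistakes in $I_k$ belong to at most four *phases* with nested bands:

- There are at most two stale phases. For these, put $t_0=\tau_k$ and $\Gamma=\Delta_k^*$.
- If $k\in\mathcal U$, there are at most two fresh phases with $P_t\ne\emptyset$. For these, let $t_0$ be the start of the epoch and put $\Gamma=\Gamma_k$.

In all other fresh rounds $Q_k\in B_t$, so no mistake occurs. In each phase, every finite endpoint $x$ of the band satisfies $|e_k(x)|\ge\Gamma$, by Lemmas 3 and 4. Also, $t_0$ is chosen before $S_{t_0}$ is seen, so $U_{t_0},U_{t_0+1},\dots$ are i.i.d. uniform. (Set $t_0=T+1$ for an epoch that does not exist.)

**Lemma 5.** For each phase and label $\sigma$, there is a variable $Y\ge0$ with $\mathbb P(Y>y)\le e^{-y}$ such that, on $\mathcal E$, the number of wrong outputs $\sigma$ in the phase is
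$$O\bigl(\varphi(\Gamma)+(q/\Gamma^\circ)Y\bigr).$$

*Proof.* Let $t$ be the last such mistake and put $n=t-t_0$. We may assume $n\ge1$. With sums over $t_0\le i<t_0+n$, define
$$Z_n=\sum_iz_i(0),\qquad N=\sum_i\bigl(z_i(0)-\xi_i^\sigma(x_t)\bigr).$$
Here $N$ counts the scores between $x_t$ and $Q_k$. Because the bands are nested, it includes every earlier wrong output $\sigma$ in the phase. So it suffices to bound $N$.

Each suffix of length at most $n$ has $Q_k$ in its confidence interval. Since $\sigma$ is wrong, none of these suffixes can end the loop with output $\sigma$. Thus (1) was checked at $n$ and failed. Using $\xi_i^\sigma(S_t)\le z_i(0)$, we obtain
$$N<2Z_n-2wn+b_1(n).\tag{6}$$

If $\Gamma^\circ<4w$, choose $r=w$ in $b_1$. Then
$$N\le c_0q/w+\sup_{m\ge0}(2Z_m-wm).$$
By Lemma 1, the supremum exceeds $8qy/w$ with probability at most $e^{-y}$. This proves the claim in this case.

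If $\Gamma^\circ\ge4w$, then $\Gamma^\circ\le\min\{\Gamma,q\}$. Therefore
$$N\ge G_n:=\sum_i\bigl(z_i(0)-z_i(-\Gamma^\circ)\bigr),$$
whose summands are Bernoulli with mean $\Gamma^\circ$. Choose $r\in R\cap(\Gamma^\circ/8,\Gamma^\circ/4]$. Combining $N\le2N-G_n$ with (6) gives
$$N\le16c_0\varphi(\Gamma)+\sup_{m\ge0}\bigl[4Z_m-(G_m-\Gamma^\circ m)-\Gamma^\circ m/2\bigr].$$
The centered increments are bounded by $5$ and have variance at most $25q$. By Lemma 1, the supremum exceeds $100qy/\Gamma^\circ$ with probability at most $e^{-y}$. ∎

Sum Lemma 5 over phases and labels, using $\mathbb EY\le1$ and $q/\Gamma^\circ\le\varphi(\Gamma)$. The complement of $\mathcal E$ contributes at most $\alpha T$. This proves the mistake bound in (a).

The two stale phases share their variables $Y$, so there are at most $6T$ such variables in total. With probability at least $1-\alpha$, all are at most $\lambda$. When $w=q\alpha/T$, we also have $\varphi(\Gamma)\le q\lambda/\Gamma^\circ$. This proves the mistake bound in (b).

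### D.4. Counting mistakes and abstentions together

For $t\in I_k$, put $a_t=t-\max\{\tau_k,s_t\}$ and
$$\eta_t=\begin{cases}\min\{\omega_k,\rho(a_t)\}&\text{if $t$ is fresh and }a_t\ge d(\Gamma_k),\\ \min\{1,\rho(a_t)\}&\text{otherwise.}\end{cases}$$
This is determined before $S_t$ is seen.

On $\mathcal E$ we have $B_t\subseteq\{|e_k|\le\eta_t\}$. The bound by $\rho(a_t)$ is Lemma 3. For the bound by $\omega_k$, we may assume that a matching dataset exists. Freshness then gives $Q_k\in P_t$, and $a_t\ge d(\Gamma_k)$ ensures that only matching datasets contribute to $P_t$.

Suppose that $\delta_t>2\eta_t$. Then the proposal $\sigma$ is right and $\sigma e_k(x_t)\ge-\delta_t/2$. The loop uses only scores from $I_k$. This is immediate for a fresh round. In a stale round, Lemma 3 makes the loop stop by $n=a_t$. Thus an abstention implies the event
$$\mathcal V_t=\Bigl\{\exists n<t:\sum_{i=t-n}^{t-1}\bigl(z_i(\delta_t)+z_i(-\delta_t/2)-2w\bigr)\le-b_1(n)\Bigr\},$$
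where $z_i$ is defined with the true label of $S_t$.

Condition on $U_t$ and suppose that $\delta_t\ge8w$. The mean of $z_i(-\delta_t/2)$ lies in $[-\delta_t/2,0]$. So the summands have mean $\mu\in[\delta_t/4,\delta_t]$ and variance at most $4(q+\delta_t)\le16(q+\mu)$. If $\sigma=+1$, then $\mu\le q$. If $\sigma=-1$, they are at least $-4q$. Hence they are admissible, and Lemma 2(a) gives
$$\mathbb P(\mathcal V_t)\le16w+2\int_{8w}^\infty\frac{16w^2}{\delta^2}\,d\delta=20w.$$
We have shown that, on $\mathcal E$,
$$\mathsf M+\mathsf A\le\sum_t\mathbf 1\{\delta_t\le2\eta_t\}+\sum_t\mathbf 1_{\mathcal V_t}.\tag{7}$$

Let $\Psi(n)=\sum_{0\le a<n}\min\{1,\rho(a)\}$. Splitting the sum at $\lambda$ and $\lambda/q$ and using (2) gives
$$\Psi(n)\lesssim\sqrt{q\lambda n}+\lambda\log\frac2q,\qquad \Psi(d(x))\lesssim\frac{q\lambda}x+\lambda\log\frac2q.$$
By Lemma 4, on $\mathcal E$,
$$\sum_{t\in I_k}\eta_t\le\min\bigl\{3\Psi(L_k),\ \Psi(d(\Delta_k^*))+2\Psi(d(\Gamma_k))+\omega_kL_k\bigr\}.$$
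Hence $\sum_t\eta_t\lesssim\Lambda$ on $\mathcal E$, and $\sum_t\eta_t\le T$ always. Given the past, the first indicator in (7) has mean at most $4\eta_t$. Taking expectations completes (a).

For (b), the exponential of the partial sums of $\mathbf 1\{\delta_t\le2\eta_t\}-8\eta_t$ is a supermartingale. So the first sum in (7) is at most $8\sum_t\eta_t+\lambda$ with probability at least $1-\alpha$. The second has mean at most $10\alpha$, so it is at most $10$ with probability at least $1-\alpha$. A union bound over these two events, $\mathcal E$, and the event in D.3 finishes the proof. ∎

### D.5. SSN's assumptions

Let $\alpha_0$ be SSN's confidence parameter, and put $\ell=\log(1612/\alpha_0)$. Their failure probability is $(K+2T)\alpha_0$, which we may assume is below $1$. Choose $\alpha$ to be a quarter of it. Then $\lambda\le\log(24T/\alpha_0)\le2\ell$.

By (2), $6d(\Delta)\le24\ell/\Delta^2+6$. This is below their delay $D(\Delta,\alpha_0)\ge80\ell/\Delta^2$, so their Assumption 5.1 makes every change separated.

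Likewise $\rho(N)\le2\sqrt{\ell/N}\le3u_N(\alpha_0)$, where $u_N$ is their confidence radius. Under their Assumption 6.1, a nonmatching dataset therefore has $\rho(N_j)<\operatorname{Shift}(F^{(k)},F_{(j)})$. Thus $|e_k|$ is at least this shift throughout $E_j$.

## E. Proof of Theorem 5

Write $m_k=|e_k(Q_{k-1})|$ and $D_k=\mathrm{KL}(F^{(k)}\|F^{(k-1)})$. Constants in this section may depend on the fixed laws.

**Lower bound.** We may assume that $\mathbb E[\mathsf M+\mathsf A]\le2T^{1-\gamma}$ throughout the class. Put $L=\lfloor T/(3H+3)\rfloor$. Choose the $\tau_k$ independently and uniformly among the integers in $[3kL,(3k+1)L)$.

Fix $k$ with $D_k<\infty$ and condition on the other change points. Write $\mathbb P_i$ for the law with $\tau_k=i$, and $\mathbb P_*$ for the law with $\tau_k=(3k+2)L$. All these streams are in the class.

Let $\mathcal B_t$ be the event that $S_t$ lies between $Q_{k-1}$ and $Q_k$ and the algorithm does not output its label under $F^{(k-1)}$. The sum of $\mathbb P_*(\mathcal B_t)$ over $3kL\le t<(3k+2)L$ is at most $2T^{1-\gamma}$.

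For $0<\epsilon<\gamma$, put $n=\lfloor(\gamma-\epsilon)\log T/(D_k+\epsilon)\rfloor$. By the strong law, with $\mathbb P_i$-probability $1-o(1)$, all of the first $n$ post-change log-likelihood ratios are at most $n(D_k+\epsilon)$. Thus, uniformly in $i$ and $0\le a<n$,
$$\mathbb P_i(\mathcal B_{i+a})\le T^{\gamma-\epsilon}\,\mathbb P_*(\mathcal B_{i+a})+o(1).$$
The average over $i$ is $o(1)$. The mistake probability at time $i+a$ is at least $m_k-\mathbb P_i(\mathcal B_{i+a})$. So change $k$ costs at least $n(m_k-o(1))$ on average. Sum over $k$ and let $\epsilon\downarrow0$.

**Upper bound.** Run Algorithm 2 with $\alpha=1/T$ and $w=q/T$. It has $O(\sqrt{T\log T})=o(T^{1-\gamma})$ expected abstentions. We add one more abstention rule.

Let $\ell=\lceil\log T\rceil$, and let $J$ be the largest power of two at most $\sqrt\ell$. Once enough scores are available, form $J$ bins from the empirical quantiles of the $\ell^7$ scores preceding $S_{t-\ell^2}$. Abstain if, for some $n\le\ell^2$, the histogram $\widehat\pi_n$ of $S_{t-n:t-1}$ satisfies
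$$n\,\mathrm{KL}(\widehat\pi_n\|\mathrm{Unif}_J)\ge\gamma\log T+\ell^{3/4}.\tag{8}$$

*Abstentions.* Suppose that all scores used by the rule lie in one segment. By the Dvoretzky–Kiefer–Wolfowitz inequality, the true bin probabilities satisfy $\pi_j\le1/J+3\ell^{-3}$, except with probability $2T^{-2}$. The left side of (8) is then at most $n\,\mathrm{KL}(\widehat\pi_n\|\pi)+3$.

Conditionally on the bins, the method of types gives $\mathbb P(n\,\mathrm{KL}(\widehat\pi_n\|\pi)\ge y)\le(n+1)^Je^{-y}$. Therefore the rule fires with probability at most
$$2T^{-2}+\ell^2(\ell^2+1)^Je^{3-\ell^{3/4}}T^{-\gamma}=o(T^{-\gamma}).$$
Only $O(\ell^7)$ rounds use scores from different segments. The abstention budget is therefore met for large $T$.

*Mistakes.* For large $T$, every change is separated. On $\mathcal E$, mistakes occur only in the first $d(\Delta_k)=O(\log T)$ rounds of a segment $k\ge1$. By Lemma 4(c), the stale bands lie in a deterministic neighborhood shrinking to $Q_{k-1}$. Each such round consequently has mistake probability at most $m_k+o(1)$.

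Fix $0<D'<D_k$. The divergences on the dyadic quantile partitions of $F^{(k-1)}$ increase to $D_k$, also when $D_k=\infty$. Choose one such partition with divergence greater than $D'$.

Consider the ages $a=t-\tau_k$ with $(\gamma+\epsilon)\log T/D'\le a<d(\Delta_k)$. At these ages the reference scores lie in $I_{k-1}$. Merge the bins to the chosen dyadic level, which can only decrease the divergence. The merged cut points converge in probability to the true quantiles. The merged histogram of the last $a$ scores converges to the corresponding $F^{(k)}$-probabilities. Hence (8) holds at $n=a$ with probability $1-o(1)$, uniformly over these ages.

Change $k$ therefore costs at most $(\gamma+\epsilon)m_k\log T/D'+o(\log T)$ expected mistakes. The complement of $\mathcal E$ contributes at most $1$ in total. Sum over $k$, and let $\epsilon\downarrow0$ and $D'\uparrow D_k$. ∎
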